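# THE INFINITE-DEPTH LIMIT OF ORDERED, BIAS-FREE SATURATING NETWORKS THAT FIT A SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A very wide random network, conditioned to fit a sample, is a conditioned Gaussian process. We identify the corresponding object for very deep networks of fixed width. We consider Gaussian networks without biases, with a bounded 1-Lipschitz activation tangent to the identity at the origin (such as tanh), at any weight variance for which the origin has a negative Lyapunov exponent. Nothing is rescaled with the depth $L$, so the prior collapses to the zero function. We condition on fitting, within a tolerance, a realizable sample that the zero function does not fit, and prove that (i) the posterior converges as $L\to\infty$ to a conditioned composition $G\circ\Phi$ of two independent random functions, a scalar feature and a one-dimensional link; (ii) a typical solution is nonlinear only near its two ends, which are joined by an almost linear rank-one channel whose rescaled log-amplitude converges to a Brownian excursion; and (iii) binary labels produced by a teacher of the same width are learned from a number of examples that does not depend on $L$. With the hard tanh and width at least three this includes parities, which no fixed kernel learns from polynomially many examples.

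## 1 INTRODUCTION

One way to separate the contribution of an architecture from that of an optimizer is to dispense with the optimizer: draw random weights until the network fits the data (Chiang et al., 2023; Berchenko, 2024). For wide networks the outcome is described by the Gaussian process limit of Neal (1996). Berchenko (2024) asked what happens for deep and narrow networks. He observed that, without biases and with small weights, such networks are attracted to the zero function. He proposed that this ordered state is what permits generalization, and that most networks which nevertheless fit the data behave like nearest-neighbor rules or kernel machines. His result in that direction assumes structural properties of the solution that is found.

The difficulty is that the limit of the prior gives no information here. Deep compositions of random functions are known to degenerate (Duvenaud et al., 2014; Dunlop et al., 2018), and in our setting fitting even one label is exponentially unlikely in the depth. Existing infinite-depth theories avoid the degeneracy by shrinking residual branches (Hayou, 2023), or by letting the width grow while the activation becomes linear (Li et al., 2022). Posteriors have been computed for deep linear networks (Hanin & Zlokapa, 2023) and for such nearly linear networks (Hanin & Jiang, 2026). Generalization bounds for random nonlinear interpolators either give the teacher and the student the same depth (Buzaglo et al., 2024) or grow with the student's depth (Madhow & Wang, 2026). A benefit of depth is known for linear matrix factorization (Alexander et al., 2025).

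We keep the width, the activation and the variance fixed, and condition first. For bias-free networks with tanh-like activations and a stable origin, we show that **the posterior has a nondegenerate infinite-depth limit although the prior does not**. We describe the limit and the networks that realize it, without any assumption on the solution found.

The guiding analogy is a weakly subcritical branching process in a random environment, conditioned to survive (Geiger et al., 2003; Afanasyev et al., 2012). We borrow the exponential change of measure and the scale $\rho^LL^{-3/2}$ from that theory. The new work is to follow several inputs through the same nonlinear layers under this conditioning.

## 2 RESULTS

**Deep and narrow networks.** Fix a width $w\ge1$. A network of depth $L$ maps $x\in\mathbb R^d$ to
$$h_0(x)=\phi(W_0x),\qquad z_l(x)=W_lh_{l-1}(x),\qquad h_l(x)=\phi(z_l(x)),\qquad f_L(x)=W_{\rm out}h_L(x)\in\mathbb R,$$
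where $1\le l\le L$ and $h_l(x)\in\mathbb R^w$. We assume the following throughout.

- N1: $\phi$ acts coordinatewise, is bounded and 1-Lipschitz, and satisfies $|\phi(t)-t|\le Ct^2$. Examples are $\tanh$, $\arctan$ and the hard tanh $\max(-1,\min(1,t))$.
- N2: all weights are independent centered Gaussians. Those of $W_1,W_2,\dots$ have variance $\sigma^2$. Each of $W_0$ and $W_{\rm out}$ has its own fixed positive variance.
- N3: $\lambda:=EX<0$, where $X=\log(\sigma\chi_w)$ and $\chi_w$ is the norm of a standard Gaussian vector in $\mathbb R^w$.

The number $\lambda$ is the Lyapunov exponent at the origin (Cohen & Newman, 1984). By Jensen's inequality, N3 includes the usual choice $\sigma^2=1/w$. Replacing $\phi(t)$ by $\phi(ct)/c$ and rescaling $W_0,W_{\rm out}$ leaves $f_L$ unchanged, so we normalize to have $|h_l|\le1/2$ always.

By N3 and strict convexity, $q\mapsto Ee^{qX}$ has a unique minimizer $p>0$. Put
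$$\rho=Ee^{pX}<1,\qquad v^2=\rho^{-1}E[X^2e^{pX}],\qquad r_m=\rho^m(m+1)^{-3/2}.$$
In terms of the digamma function, $\psi(\frac{w+p}2)=-\log(2\sigma^2)$ and $v^2=\frac14\psi'(\frac{w+p}2)$.

A function $f$ *fits* the sample $(x_i,y_i)_{i\le s}$ if $|f(x_i)-y_i|<\tau$ for all $i$. We study the following rule.

```
Naive Algorithm. Input: a sample, a tolerance τ and a depth L.

    1. Draw all the weights according to N2.
    2. Output f_L if it fits the sample. Otherwise start again.
```

Its output has the law of $f_L$ conditioned on fitting. In Theorems 1 and 2 the sample is fixed and satisfies:

- S1: $|y_1|>\tau$, and $|y_i|\ne\tau$ for every $i$. We write $\eta=|y_1|-\tau$.
- S2: some network of width $w$ and some finite depth $L_0$ fits the sample.

**The infinite-depth limit.** Define
$$\xi_l=|h_l(x_1)|,\qquad \Phi_l(x)=\frac{\langle h_l(x),h_l(x_1)\rangle}{\xi_l^2}.$$
Ratios with denominator $\xi_l$ are set to zero when $\xi_l=0$. Let ${\rm Net}_m:\mathbb R^w\to\mathbb R$ consist of $m$ fresh layers $h\mapsto\phi(Wh)$ followed by $W_{\rm out}$. Convergence of random functions refers to finite-dimensional distributions.

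**Theorem 1 (The infinite-depth posterior)** *Assume N1–N3 and S1–S2.*

*(i) Reweight the prior by $\xi_l^p\log(1/\xi_l)$ and normalize. Under this law, $\Phi_l$ converges as $l\to\infty$ to a random function $\Phi:\mathbb R^d\to\mathbb R$.*

*(ii) Give $b>0$ the measure $be^{pb}db$, independently of the weights, and let $G_m(t)={\rm Net}_m(e^{-b}te_1)$. Conditioned on the finite-measure event $|G_m(1)|>\eta$, the function $G_m$ converges as $m\to\infty$ to a random function $G:\mathbb R\to\mathbb R$ that is continuous in probability.*

*(iii) Take $\Phi$ and a measurable version of $G$ independent. Then $G\circ\Phi$ fits the sample with positive probability. As $L\to\infty$, the output of the naive algorithm converges to $G\circ\Phi$ conditioned on fitting.*

*(iv) $P(f_L\text{ fits})/r_L$ converges to a positive finite constant.*

*Remark*: the law of $\Phi$ does not involve the labels. The law of $G$ does not involve the inputs or their dimension.

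*Proof.* We first collect some facts about random walks. We then treat the last layers (Lemma 2) and the first layers (Lemma 3), and join them. Constants $C,c$ never depend on a depth or a layer index.

Let $S_m=X_1+\dots+X_m$ be a sum of independent copies of $X$. Let $\tilde P$ have density $\rho^{-m}e^{pS_m}$ on the first $m$ steps. Under $\tilde P$ the steps are i.i.d., with mean zero, variance $v^2$ and a bounded density. For $a\ge0$ put $T_j=a-S_j$, and call the walk *alive* at time $m$ if $T_0,\dots,T_m\ge0$. Write $Qg(a)=\tilde E[g(a-X);\,a-X\ge0]$. We use three known results.

- W1 (Kozlov, 1976; Aïdékon & Shi, 2014). For $a,b\ge0$,
$$\tilde P(\text{alive at }m)\le \frac{C(1+a)}{(m+1)^{1/2}},\qquad \tilde P(\text{alive at }m,\ T_m\in[b,b+1])\le \frac{C(1+a)(1+b)}{(m+1)^{3/2}}.$$
The same holds for the walk $a+S_j$.
- W2 (Doney, 2012). For $a\ge0$ and a bounded interval $I\subset[0,\infty)$, we have $m^{3/2}Q^m1_I(a)\to c_0V(a)\int_I\hat V$, with $c_0>0$. Here $V,\hat V>0$ are the ladder renewal functions, normalized so that $V(a)\sim\hat V(a)\sim a$ at infinity. The function $\hat V$ is harmonic for the killed walk $a+S_j$, so that $\int_0^\infty\hat V\,Qg=\int_0^\infty\hat Vg$.
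- W3 (Caravenna & Chaumont, 2013). Condition $T$ to be alive at $m$ and to end at $b$. Then $T_{\lfloor mt\rfloor}/(v\sqrt m)$ converges in law to the standard Brownian excursion, uniformly for bounded $a,b$.

By W1, the limit in W2 extends from $1_I$ to piecewise continuous functions with exponential decay.

Set $\alpha=\min(1,p/2)$. Strict Jensen gives $Ee^{(p-\alpha)X}Ee^{\alpha X}<\rho$. We can therefore fix $A\ge\max(1,2/p)$ so large that
$$\rho':=E\big[e^{(p-\alpha)X}(1+|X|/A)\big]\,Ee^{\alpha X}<\rho .$$
Define $N(\delta)=\delta^p(A+\log_+(1/\delta))$. Both $N(\delta)$ and $N(\delta)/\delta^\alpha$ are increasing. We also have
$$N(t\delta)\le t^p\Big(1+\frac{|\log t|}A\Big)N(\delta),\qquad r_lr_{L-l}\le \frac{Cr_L}{(1+\min(l,L-l))^{3/2}}.\tag{1}$$

**Lemma 1** *Pass two vectors $h,h'$ through the same $m\ge0$ random layers, and let $\delta_m$ be their distance afterwards. Put $N_0=N(\delta_0\wedge1)$.*

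*(a) $P(\delta_m\ge e^{-b})\le C(1+b)e^{pb}N_0r_m$ for $b\ge0$.*

*(b) $E(\delta_m\wedge1)^q\le C_qN_0r_m$ for $q>p$.*

*(c) $P(|{\rm Net}_m(h)-{\rm Net}_m(h')|\ge\epsilon)\le C\epsilon^{-p-1}N_0r_m$, provided $\epsilon\le1$ or $\delta_0\le1$.*

*(d) $P(|{\rm Net}_m(h)-y|\le\epsilon)\le C_y\,\epsilon\,N(|h|)r_m$ for $|h|\le1$, $y\ne0$ and $\epsilon<|y|/2$.*

*Proof.* Part (a) is immediate for $m=0$. Since $\delta_1\le1$ always, we may then assume $\delta_0=e^{-a}\le1$.

Let $e^{X_j}$ be the factor by which $W_j$ stretches the current difference of the two vectors, or a fixed unit vector if the difference is zero. By rotation invariance the $X_j$ are independent copies of $X$. By N1, $\delta_j\le\min(1,e^{X_j}\delta_{j-1})$.

Thus $\delta_m\ge e^{-b}$ forces $S_m-S_j\ge-b$ for all $j\le m$, and $S_m\ge a-b$. Reversing the steps and changing the measure,
$$P(\delta_m\ge e^{-b})\le\rho^m\tilde E\big[e^{-pS_m};\ b+S_j\ge0\ \forall j\le m,\ b+S_m\ge a\big].\tag{2}$$
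By W1 this is at most $Cr_m\sum_{k\ge0}e^{-p(a+k-b)}(1+b)(1+a+k)$, which gives (a).

Summing (a) over integer $b$ gives (b). The readout is Gaussian, so (c) follows from Markov's inequality and (b) with $q=p+1$; it is trivial when $m=0$ and $\delta_0>1$. For (d), a centered Gaussian of standard deviation $\delta$ has density at most $C_y\delta^{p+1}$ within $|y|/2$ of $y$. Apply (b) with $h'=0$. ∎

Append any finite set of test inputs to the training inputs, obtaining $x_1,\dots,x_n$. A *configuration* is a matrix $H$ with columns $h^1,\dots,h^n\in\mathbb R^w$, and $\|H\|=\max_i|h^i|$. For $t\in\mathbb R^n$ we write $\|t\|=\max_i|t_i|$. Let $H_l$ have columns $h_l(x_i)$.

A *test function* is a bounded Lipschitz $\Psi:\mathbb R^n\to[0,\infty)$ that vanishes whenever its first coordinate lies in some fixed neighborhood of $0$. Put $U_m(H)=E\Psi({\rm Net}_m(H))$, with the network applied to each column. This is invariant under rotations of $H$. By Lemma 1(c),
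$$U_m(H)\le Cr_mN(|h^1|\wedge1).\tag{3}$$
Suppose the first columns of $H,H'$ have norm at most $\xi$. Splitting on whether the outputs differ by $\epsilon\in(0,1]$ in some coordinate gives
$$|U_m(H)-U_m(H')|\le Cr_m\big[\epsilon N(\xi\wedge1)+\epsilon^{-p-1}N(\|H-H'\|\wedge1)\big].\tag{4}$$
In particular, by (1), there is a function $\omega(\theta)$ tending to $0$ with $\theta$ such that
$$\|H-H'\|\le\theta\xi\quad\Longrightarrow\quad|U_m(H)-U_m(H')|\le\omega(\theta)\,r_mN(\xi).\tag{5}$$

**Lemma 2** *For $t\in\mathbb R^n$ with $t_1=1$, let $u_m(a)=U_m(e^{-a}e_1t^T)$. The limit*
$$M(t)=\lim_{m\to\infty}c_0\rho^{-m}\int_0^\infty be^{pb}u_m(b)\,db\tag{6}$$
*exists and is a bounded continuous function of $t$. Moreover, uniformly for bounded $t$,*
$$\limsup_{m\to\infty}\Big|\frac{u_m(a)}{r_mN(e^{-a})}-M(t)\Big|\longrightarrow0\qquad\text{as }a\to\infty.\tag{7}$$

*Proof.* Let $\|t\|\le K$; constants may depend on $K$. A linear layer sends $e^{-a}e_1t^T$ to $Z=\xi\zeta t^T$, where $\xi=e^{-(a-X)}$ and $\zeta$ is a unit vector. Hence $U_m(Z)=u_m(a-X)$, while $u_{m+1}(a)=EU_m(\phi(Z))$.

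Put $\kappa=p/(2p+4)$. Then
$$|U_m(\phi(Z))-U_m(Z)|\le Cr_m\xi^{p+\kappa}.$$
For $\xi\ge1$ this follows from (3). For $\xi<1$ it follows from (4), with $\|\phi(Z)-Z\|\le C\xi^2$ and $\epsilon=\xi^{2\kappa}$. Also, (3) and Markov's inequality give $E[u_m(a-X);X>a]\le Cr_me^{-(p+\kappa)a}$.

Consequently the functions $g_m(a)=\rho^{-m}e^{pa}u_m(a)$ satisfy, on $a\ge0$,
$$g_m=Qg_{m-1}+R_m,\qquad|R_m(a)|\le C(m+1)^{-3/2}e^{-\kappa a},$$
with $R_m$ continuous. The same bound holds for $R_0:=g_0$, by the Gaussian tail of the readout. Iterating and using W1,
$$g_m=\sum_{k=0}^mQ^{m-k}R_k,\qquad|Q^jR_k(a)|\le \frac C{(k+1)^{3/2}}\min\Big(1,\frac{1+a}{(j+1)^{3/2}}\Big).$$

Multiply the sum by $(m+1)^{3/2}$. The terms with $k>m/2$ contribute at most $C(1+a)^{2/3}$. By W2 and dominated convergence, the terms with $k\le m/2$ tend to $V(a)M(t)$, where we define
$$M(t)=c_0\sum_{k\ge0}\int_0^\infty\hat VR_k .$$
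Dividing by $A+a$ proves (7).

By the invariance in W2, the $m$-th partial sum of this series is
$$M_m(t):=c_0\int_0^\infty\hat Vg_m,\tag{8}$$
and $M_m\to M$ uniformly on $\|t\|\le K$. Now $g_m\ge0$, $g_m\to0$ uniformly on bounded intervals by (3), and $\hat V(b)\sim b$. This gives (6).

Finally, (3), (4) and (7) give $M(t)\le C$ and $|M(t)-M(t')|\le C(\epsilon+\epsilon^{-p-1}\|t-t'\|^p)$, with $C$ independent of $K$. ∎

For the first layers, define
$$E_l(x)=\frac{|h_l(x)-\Phi_l(x)h_l(x_1)|}{\xi_l},\qquad D_l(x)=\frac{|h_l(x)-\Phi_{l-1}(x)h_l(x_1)|}{\xi_l}.$$
When $\xi_l>0$, Pythagoras gives $D_l^2=E_l^2+(\Phi_l-\Phi_{l-1})^2$. So $D_l$ measures both the failure of collinearity and the change in the feature.

**Lemma 3** *For every $x$ and $l\ge1$, $E[N(\xi_l)D_l(x)^\alpha]\le Cr_l$. The finite measures on $\mathbb R^n$ given by*
$$\pi_l(\gamma)=\rho^{-l}E\big[N(\xi_l)\,\gamma(\Phi_l(x_1),\dots,\Phi_l(x_n))\big]$$
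*converge weakly to a finite measure $\pi$.*

*Proof.* Let $\mathcal F_l$ be generated by $W_0,\dots,W_l$, and let $\bar\xi_l=\max(\xi_l,|h_l(x)|)$. Condition on $\mathcal F_l$ with $\xi_l>0$, and write $W=W_{l+1}$.

The vectors $h_l(x_1)$ and $h_l(x)-\Phi_l(x)h_l(x_1)$ are orthogonal, so $W$ stretches them by independent factors $e^X,e^{X'}$. By N1 and $|\Phi_l(x)|\le\bar\xi_l/\xi_l$,
$$\xi_{l+1}\le e^X\xi_l,\qquad\xi_{l+1}D_{l+1}\le e^{X'}\xi_lE_l+C\|W\|_{\rm op}^2\,\bar\xi_l^{\,2}.$$
Use the monotonicity of $N(\delta)/\delta^\alpha$, the subadditivity of $\delta^\alpha$, and (1):
$$E[N(\xi_{l+1})D_{l+1}^\alpha\mid\mathcal F_l]\le\rho'N(\xi_l)E_l^\alpha+C\bar\xi_l^{\,p+\alpha/2}.$$
The last term has mean at most $Cr_l$ by Lemma 1(b). We have $E_l\le D_l$, $N(\xi_0)E_0^\alpha\le C$ and $\rho'<\rho$. Iteration therefore proves the first claim.

Next, $E[Xe^{pX}]=0$ by the choice of $p$. The function $\delta^p(A+\log(1/\delta))$ is thus multiplied in mean by exactly $\rho$ when $\delta$ is replaced by $e^X\delta$. It differs from $N(\delta)$ by at most $\delta^{p+1}$. Also $0\le N(|z|)-N(|\phi(z)|)\le C|z|^{p+1/2}$ by N1. Hence
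$$\big|E[N(\xi_{l+1})\mid\mathcal F_l]-\rho N(\xi_l)\big|\le C\xi_l^{p+1/2}.$$
If $\gamma$ is 1-Lipschitz and $|\gamma|\le1$, then $|\gamma(t)-\gamma(t')|\le2\|t-t'\|^\alpha$. The first claim and Lemma 1(b) now give $|\pi_{l+1}(\gamma)-\pi_l(\gamma)|\le C(l+1)^{-3/2}$. So $(\pi_l)$ is Cauchy in the bounded-Lipschitz metric, which is complete. ∎

The last lemma shows that the scale $r_L$ is attained.

**Lemma 4** *Let $f^*$ be a network of width $w$ and depth $L_0$. Suppose that its weights and the coordinates of $x_1,\dots,x_n$ are bounded by $B\ge2$, and that $|f^*(x_i)|\le K$. For $\epsilon>0$ and every $L>L_0$,*
$$P\big(\max_i|f_L(x_i)-f^*(x_i)|<\epsilon\big)\ge r_Le^{-C\Gamma(n)},$$
$$\Gamma(n)=(d+L_0)\big(B^2+(L_0+1)\log(Bd)+\log2n\big)+\log^22n .$$
*The constant $C$ depends only on $\phi$, $w$, the variances, $K$ and $\epsilon$.*

The proof is in the appendix.

We now join the two ends. Write $\Psi(f_L)$ for $\Psi(f_L(x_1),\dots,f_L(x_n))$, and regard $\Phi_\ell$ as a vector in $\mathbb R^n$. For fixed $\ell$,
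$$E\Psi(f_L)=EU_{L-\ell}(H_\ell),\qquad r_{L-\ell}/r_L\to\rho^{-\ell}.$$
Consider the event $\mathcal B=\{\max_iE_\ell(x_i)\le\theta,\ \|\Phi_\ell\|\le K,\ 0<\xi_\ell\le e^{-a}\}$. By Lemmas 1 and 3,
$$\rho^{-\ell}E[N(\xi_\ell);\mathcal B^c]\le C_{\theta,a}\,\ell^{-3/2}+\pi_\ell(\|t\|>K).$$
The last term is uniformly small for large $K$, since $(\pi_\ell)$ is tight.

On $\mathcal B$, the configuration $H_\ell$ is within $\theta\xi_\ell$ of $h_\ell(x_1)\Phi_\ell^T$. By (5) and (7), the quantity
$$\limsup_{m\to\infty}\Big|\frac{U_m(H_\ell)}{r_mN(\xi_\ell)}-M(\Phi_\ell)\Big|$$
is therefore uniformly small on $\mathcal B$ when $\theta$ is small and $a$ is large. The ratio is bounded everywhere by (3).

Choose $K$, then $\theta$ and $a$. Let $L\to\infty$, using the reverse Fatou lemma, and then let $\ell\to\infty$. We obtain
$$\lim_{L\to\infty}r_L^{-1}E\Psi(f_L)=\int M(t)\,\pi(dt).\tag{9}$$

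It remains to interpret (9). Let $\mu_m$ be the image of $c_0\rho^{-m}be^{pb}db\otimes P$ under $G_m$. By (6), $M(t)$ is the limit of the $\mu_m$-integrals of $\Psi(G(t_1),\dots,G(t_n))$. If $\Psi\le1$, then (7) and Lemma 1(c,d) give:

- $M(t)\le C|t_i|^pK^{-p-1}$ when $\Psi(u)$ is supported on $|u_i|\ge K$;
- $M(t)\le C\epsilon$ when $\Psi(u)$ is supported on $\big||u_1|-\eta\big|\le\epsilon$, for small $\epsilon$;
- $M(t)\le C\epsilon^{-p-1}|t_i-t_j|^p$ when $\Psi(u)$ is supported on $|u_i-u_j|\ge\epsilon$.

The first bound gives tightness. The second lets us sandwich the indicator of $|u_1|>\eta$ between test functions. Thus the finite-dimensional marginals of $\mu_m$, restricted to $|G(1)|>\eta$, converge weakly to a consistent family of some finite mass $Z$.

The same sandwich in (9) gives $P(|f_L(x_1)|>\eta)/r_L\to Z\pi(\mathbb R^n)$. This is positive by S2 and Lemma 4, so both limits can be normalized. Kolmogorov's extension theorem produces $G$ and $\Phi$. The third bound makes $G$ continuous in probability, so it has a measurable version. This proves (ii).

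For (i), note that $\xi^p\log(1/\xi)\sim N(\xi)$ as $\xi\to0$, and that the event $\xi_l\ge e^{-a}$ contributes $O(l^{-3/2})$ to $\pi_l$ for each fixed $a$.

Equation (9) now says that $f_L$, conditioned on $|f_L(x_1)|>\eta$, converges to $G\circ\Phi$. Fitting implies $|f_L(x_1)|>\eta$. By S1 and Lemma 1(d), the boundary of the fitting event is null for the limit. By Lemma 4, the event itself has positive limiting probability. Conditioning on it proves (iii) and (iv). ∎

**Corollary 1** *Under the assumptions of Theorem 1, if $x_1,\dots,x_s,x_{\rm new}$ are linearly independent, then the limiting prediction at $x_{\rm new}$ has support $\mathbb R$. In particular, it does not concentrate near the training labels.*

*Proof.* Some linear function $\langle\beta,x\rangle$ interpolates the sample and takes any prescribed value at $x_{\rm new}$. It is the limit of the networks $\phi(\epsilon\langle\beta,x\rangle)/\epsilon$ as $\epsilon\to0$. Apply Lemma 4 and Theorem 1(iii,iv). ∎

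**Inside a typical solution.** The factorization $G\circ\Phi$ reflects the structure of the finite networks.

**Theorem 2 (A rank-one channel between two nonlinear ends)** *Assume N1–N3 and S1–S2, and condition on fitting.*

*(i) For every input $x$, every $L>L_0$ and $1\le l\le L$,*
$$E\big[\,|z_l(x)|+D_l(x)^\alpha\ \big|\ \text{fit}\,\big]\le \frac C{(1+\min(l,L-l))^{3/2}} .$$

*(ii) As $L\to\infty$, the process $-\log|h_{\lfloor tL\rfloor}(x_1)|/(v\sqrt L)$, $0\le t\le1$, converges in law to the standard Brownian excursion.*

*Remark*: summed over all the layers $\ell<l\le L-\ell$, the bound in (i) is $O(\ell^{-1/2})$, whatever $L$ is. So for large $\ell$, with high probability, three things hold in all these layers at once: the pre-activations are tiny, $h_l(x)$ is almost parallel to $h_l(x_1)$, and the feature $\Phi_l(x)$ is almost unchanged.

*Proof.* Lemmas 1(c) and 4 give $P(\text{fit}\mid\mathcal F_l)\le Cr_{L-l}N(\xi_l)$ and $P(\text{fit})\ge cr_L$. Lemma 3 gives $E[N(\xi_l)D_l(x)^\alpha]\le Cr_l$. Both $\xi_l$ and $|z_l(x)|$ are at most $\|W_l\|_{\rm op}\bar\xi_{l-1}$, so
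$$E[N(\xi_l)|z_l(x)|]\le CE\bar\xi_{l-1}^{\,p+1/2}\le Cr_l .$$
The left side of (i) is thus at most $Cr_lr_{L-l}/r_L$, and (1) applies. Part (ii) is proved in the appendix. ∎

**Generalization.** The usual Occam bound charges $\log(1/P(\text{fit}))$, which is of order $L$ by Theorem 1(iv). However, all of the dependence on $L$ is already incurred in fitting the first example.

**Theorem 3 (Learning at every depth)** *Assume N1–N3 and $0<\tau<1$. Let $(x,y)$ be random, with $y\in\{-1,1\}$. Suppose a network $f^*$ of width $w$ and depth $L_0$ satisfies $|f^*(x)-y|\le\tau/2$ almost surely, and that its weights and the coordinates of $x$ are bounded by $B\ge2$. Run the naive algorithm on $s\ge2$ independent examples at any depth $L>L_0$. With probability at least $1-\delta$, its output $\hat f$ satisfies*
$${\rm err}(\hat f):=P_{x,y}\big(|\hat f(x)-y|\ge\tau\big)\le\frac{C\Gamma(s)+\log(1/\delta)}{s-1}.$$
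*Here $\Gamma$ is as in Lemma 4, and $C$ depends only on $\phi$, $w$, the variances and $\tau$.*

*Proof.* By Lemma 4, $P(\text{fit})\ge r_Le^{-C\Gamma(s)}$ for almost every sample.

Now draw $f_L$ from the prior, independently of the sample. By Lemma 1(c), it fits the first example with probability at most $Cr_L$. If ${\rm err}(f_L)>\epsilon$, it fits the remaining examples with conditional probability at most $e^{-\epsilon(s-1)}$. Therefore
$$P({\rm err}(\hat f)>\epsilon)=E_{\rm sample}\Big[\frac{P(\text{fit},\ {\rm err}(f_L)>\epsilon)}{P(\text{fit})}\Big]\le\frac{Cr_Le^{-\epsilon(s-1)}}{r_Le^{-C\Gamma(s)}},$$
and $r_L$ cancels. ∎

*Example 1.* Take the hard tanh in its usual scaling, $w\ge3$ and $\sigma^2=1/w$. Let $x$ be uniform on $\{0,1\}^d$, $d\ge2$, with a constant coordinate $1$ appended. Let $y$ be the parity of an unknown set $I$ of bits, coded as $\pm1$.

On $[0,1]$, the function $2\phi(2z)-2\phi(z)$ is the tent map, which we iterate as in Telgarsky (2016). For $k=\lceil\log_2d\rceil$, its $k$-th iterate sends $2^{-k}\sum_{i\in I}x_i$ to $\sum_{i\in I}x_i\bmod2$. Two neurons per layer perform the iteration, and a third carries the constant. This gives an exact teacher with $L_0=k-1$ and $B=4$.

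By Theorem 3, $\tilde O(d/\epsilon)$ examples give expected error at most $\epsilon$ at every depth $L\ge k$. The output clipped to $[-1,1]$ then has mean squared error at most $\tau^2+4\epsilon$. By Jensen's inequality, so does its ensemble average.

In contrast, consider any predictor that lies in an $s$-dimensional function space determined by the training inputs. This covers every kernel machine whose kernel does not depend on the labels. It also covers the mean of any rule that copies a training label with label-independent probabilities. The $2^d$ parities are orthonormal, so their squared projections on such a space sum to at most $s$. The mean squared error, averaged over $I$, is therefore at least $1-s/2^d$. This is the standard dimension argument (see Kamath et al., 2020).

## 3 DISCUSSION

**Two different limits.** In a wide network, the limit of the posterior is the posterior of the limit. In a deep ordered network the two operations do not commute, and conditioning on a rare event creates the limiting object. That object adapts its feature to the labels. Corollary 1 and Example 1 show that the nearest-neighbor and kernel picture proposed by Berchenko (2024) does not describe typical solutions. We make no claim about the subclass singled out by his additional structural assumptions.

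**Order before fitting, criticality after.** Berchenko contrasts an ordered network before training with one at the edge of chaos after training. In our setting both occur, and conditioning alone leads from the first to the second. Under the prior, $|h_l(x_1)|\le e^{\lambda l+o(l)}$. Under the posterior, $\max_l|\log|h_l(x_1)||$ is of order $\sqrt L$, so the growth rate along the signal is zero, however negative $\lambda$ is.

**A source of simplicity bias.** Any network that fits a nonzero label must carry a signal through $L$ contracting layers. A saturating activation loses amplitude whenever it acts nonlinearly, so the likeliest way to carry the signal is to keep it small. This is why the expected total in Theorem 2(i) stays bounded as layers are added. Jacot (2023) found a related bottleneck structure in deep networks of minimal weight norm. Here it appears in randomly sampled solutions, with no optimization.

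**Limitations.** The proofs use the absence of biases and the boundedness of $\phi$, so they do not cover ReLU. The constants depend on the width. We say nothing about $\lambda\ge0$ or about gradient descent. The hard tolerance also matters: under a Gaussian likelihood with fixed noise and a fixed sample, the posterior follows the prior to the zero function as $L\to\infty$.

## A APPENDIX

**Proof of Lemma 4.** Let $t=(f^*(x_i))_{i\le n}$. Let $\epsilon_0\in(0,1)$ be a small constant depending on $\epsilon$, $K$ and $\phi$. Put $a=C_1\log2n$, with $C_1$ large, and $k=\lceil a/\log2\rceil$. First suppose that $m=L-L_0-k-2\ge0$. We specify events for three consecutive blocks of layers.

*First block.* Take the teacher's $W_0,\dots,W_{L_0}$, followed by the matrix $e^{-a}e_1W^*_{\rm out}$. The resulting configuration is within $Ce^{-2a}$ of $\bar H_0=e^{-a}e_1t^T$.

Changing each weight by at most $\Delta\le1$ changes this configuration by at most $\Delta(CBd)^{L_0+2}$. Take $\Delta=e^{-2a}(CBd)^{-L_0-2}$. There are $O(d+L_0)$ weights, and each falls within $\Delta$ of its target with probability at least $\Delta e^{-CB^2}$. So with probability at least $e^{-C\Gamma(n)}$, the block outputs a configuration $H$ with $\|H-\bar H_0\|\le Ce^{-2a}$.

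*Second block.* Relabel the next $m$ matrices as $W_1,\dots,W_m$. The linear trajectory is
$$\bar H_j=W_j\cdots W_1\bar H_0=e^{-a-T_j}\zeta_jt^T,$$
where $\zeta_j$ is a unit vector and $T_j=-S_j$ is our walk, started at $0$.

By W2, the event $\mathcal E=\{\text{alive at }m,\ T_m\le1\}$ has probability at least $cr_m$. Applying W1 before and after time $j$, and then (1),
$$E\Big[\sum_{j=0}^me^{-T_j/4};\ \mathcal E\Big]\le C\sum_{j=0}^mr_jr_{m-j}\sum_{b\ge0}(1+b)^2e^{-b/4}\le Cr_m .$$
So for a constant $C_2\ge1$, the event $\mathcal E'=\mathcal E\cap\{\sum_je^{-T_j/4}\le C_2\}$ has probability at least $cr_m/2$.

Let $F_j$ be the composition of the true nonlinear layers $j+1,\dots,m$. Since $F_{j-1}(\bar H_{j-1})=F_j(\phi(\bar H_j))$,
$$F_0(H)-\bar H_m=\big[F_0(H)-F_0(\bar H_0)\big]+\sum_{j=1}^m\big[F_j(\phi(\bar H_j))-F_j(\bar H_j)\big].$$
Number the brackets $j=0,\dots,m$. Call bracket $j$ *bad* if its norm exceeds $\epsilon_0e^{-a-T_j/4}/C_2$. Its two arguments differ by at most $Ce^{-2(a+T_j)}$.

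Condition on the first $j$ matrices, with the walk alive at $j$. Apply Lemma 1(b) with $q=5p/4$ to each column, and use $N(\delta\wedge1)\le C\delta^{7p/8}$. The conditional probability that bracket $j$ is bad is at most
$$Cn\,e^{-pa/2}e^{-23pT_j/16}\,r_{m-j}.$$
Changing the measure and using W1 gives $E[e^{-23pT_j/16};\text{alive at }j]\le Cr_j$. Summing over $j$, the probability that $\mathcal E$ occurs with some bad bracket is at most $Cne^{-pa/2}r_m$. This is below $cr_m/4$ for large $C_1$.

Hence, with probability at least $cr_m/4\ge cr_L/4$, the block outputs a configuration within $\epsilon_0e^{-a}$ of $e^{-b}\zeta t^T$, for some $b\in[a,a+1]$ and some unit vector $\zeta$.

*Third block.* Given $b$ and $\zeta$, take the matrix $e^b2^{-k}\epsilon_0e_1\zeta^T$, then $k$ copies of $2e_1e_1^T$, then the readout $e_1^T/\epsilon_0$. All entries are bounded by a constant. The block is $e^b$-Lipschitz, so the incoming error contributes at most $e\epsilon_0$. On the exact input $e^{-b}\zeta t_i$, N1 shows that the output differs from $t_i$ by at most
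$$\epsilon_0^{-1}\sum_{j=0}^k2^{k-j}\,C(2^{j-k}\epsilon_0K)^2\le2C\epsilon_0K^2 .$$
Choose $\epsilon_0$ so that these two errors total less than $\epsilon/2$. It then suffices that each of the $O(k)$ weights is within $e^{-Ck}$ of its target. This has conditional probability at least $e^{-Ck^2}\ge e^{-C\Gamma(n)}$. Multiplying the three probabilities proves the lemma when $m\ge0$.

If $m<0$, put $k'=L-L_0-1\le k$. Follow the teacher's layers by $2^{-k'}\epsilon_0e_1W^*_{\rm out}$, then $k'$ copies of $2e_1e_1^T$, then the readout $e_1^T/\epsilon_0$. The estimates for the first and third blocks give probability at least $e^{-C\Gamma(n)}\ge r_Le^{-C\Gamma(n)}$. ∎

**Proof of Theorem 2(ii).** By S1 and Lemma 1(d), the indicator of fitting can be approximated by test functions $\Psi(f_L)$, with $L^1$ error an arbitrarily small multiple of $r_L$. It therefore suffices to work under the prior reweighted by $\Psi(f_L)$, for a test function whose limit $\nu$ in (9) is positive. Write $a_l=-\log\xi_l$, and fix a small $\epsilon>0$.

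*Step 1: the last layers.* We show that there is $K$ such that
$$E\big[\Psi(f_L);\ a_{L-j}>K\sqrt{j+1}\big]\le\epsilon r_L\qquad\text{whenever }L\ge2j.\tag{10}$$
By Markov's inequality for the readout and Lemma 1(b),
$$E[\Psi(f_L);a_L>b]\le CE[\xi_L^{p+2};a_L>b]\le Ce^{-b}r_L .$$
Fix $b$ so that this is at most $\epsilon r_L/2$.

By Lemma 1(a), $P(a_{L-j}\in[k,k+1))\le C(1+k)e^{pk}r_{L-j}$. Apply (2) to the last $j$ layers and sum over integers $k\ge J\ge1$:
$$P(a_{L-j}\ge J,\ a_L\le b)\le \frac{C_br_L}J\,\tilde E\big[(b+S_j)^2;\ b+S_i\ge0\ \forall i\le j\big].$$
By optional stopping and the first bound in W1, the expectation is at most $C_b\sqrt{j+1}$. This proves (10).

*Step 2: comparison with a random walk.* Fix $\ell$ and put $m=L-2\ell$. Let $e^{X_l}$ be the factor by which $W_l$ stretches $h_{l-1}(x_1)$, with the convention of Lemma 1. Set
$$T_j=a_\ell-X_{\ell+1}-\dots-X_{\ell+j}.$$
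Under the prior, the steps are i.i.d. and independent of $\mathcal F_\ell$. We compare two weights:
$$Y=E[\Psi(f_L)\mid\mathcal F_{L-\ell}]=U_\ell(H_{L-\ell}),$$
$$Y'=U_\ell(e^{-T_m}e_1\Phi_\ell^T)\ 1\big\{\text{alive at }m,\ T_m\le K\sqrt{\ell+1},\ \|\Phi_\ell\|\le K\big\}.$$

Let $\mathcal G$ be the event that $a_{L-\ell}\le K\sqrt{\ell+1}$, that $\|\Phi_\ell\|\le K$, and that
$$\sum_{l=\ell+1}^{L-\ell}\Big(|z_l(x_1)|+\sum_iD_l(x_i)\Big)\le\theta.$$
Choose $K$ using (10), (3) and the tightness of $(\pi_\ell)$. The proof of Theorem 2(i) applies equally to the weight $\Psi(f_L)$, and $\sum D_l\le(\sum D_l^\alpha)^{1/\alpha}$. So for any fixed $\theta$ and all large $\ell$, we have $\limsup_LE[Y;\mathcal G^c]/r_L\le3\epsilon$.

For small $|z|$, N1 gives $0\le\log(|z|/|\phi(z)|)\le C|z|$. Hence on $\mathcal G$,
$$0\le a_{\ell+j}-T_j\le C\theta\qquad(0\le j\le m).\tag{11}$$
Since $a_l\ge\log2$, the indicator in $Y'$ equals $1$ on $\mathcal G$ when $\theta$ is small. Moreover, $H_{L-\ell}$ is then within $C_K\theta\,\xi_{L-\ell}$ of a rotation of $e^{-T_m}e_1\Phi_\ell^T$.

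Lemma 1(a) gives $E[N(\xi_l);a_l\le b]\le C(1+b)^3r_l$. Together with (5), this yields
$$E[|Y-Y'|;\mathcal G]\le C_K\,\omega(C_K\theta)\,r_\ell\,(\ell+1)^{3/2}r_{L-\ell}\le\epsilon r_L$$
for a small $\theta$ that does not depend on $\ell$. Thus $\limsup_LE(Y-Y')_+/r_L\le4\epsilon$.

Next, change the measure on the $m$ middle steps and apply W2, with domination from W1. In the notation of (8),
$$\limsup_{L\to\infty}\frac{EY'}{r_L}\le\rho^{-\ell}E\big[e^{-pa_\ell}V(a_\ell)M_\ell(\Phi_\ell);\ \xi_\ell>0,\ \|\Phi_\ell\|\le K\big].$$
For large $\ell$ the right side is at most $\nu+\epsilon$. Indeed, $M_\ell\to M$ uniformly on bounded sets, $V(a)\sim A+a$, bounded values of $a_\ell$ have vanishing weight, and $\pi_\ell\to\pi$. Since $EY/r_L\to\nu$ and $|Y-Y'|=2(Y-Y')_++Y'-Y$, we conclude that
$$\limsup_{L\to\infty}E|Y-Y'|/r_L\le9\epsilon.\tag{12}$$

*Step 3: conclusion.* Under the weight $Y'$, and given $\mathcal F_\ell$ and $T_m$, the path $T$ is a $\tilde P$-bridge conditioned to be alive, because the change of measure depends only on the endpoints. For fixed $\ell$ the endpoints are tight as $L\to\infty$: the value $T_m$ is bounded, and the reweighted law on $\mathcal F_\ell$ has a bounded density supported on $\xi_\ell>0$. By W3, the rescaled path converges to the Brownian excursion.

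By (12), the laws of $T$ under the weights $Y'$ and $\Psi(f_L)$ are asymptotically within $C\epsilon$ in total variation. Under the latter weight, (11) holds with probability at least $1-C\epsilon$.

The remaining $2\ell$ values of $a_l$ are tight, by the same bounded-density argument at the first end and by (10) at the last. They vanish after division by $\sqrt L$. Letting $\epsilon\to0$ completes the proof. ∎
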